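\documentclass[a4paper, 11pt]{article}

\title{On the royalties that can be guaranteed under click-fraud}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath, amsthm, amssymb, enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Slo}{\underline{S}}
\newcommand{\Shi}{\overline{S}}

\begin{document}

\maketitle

\begin{abstract}
Fake streams dilute the royalties that pro-rata promises to artists. This paper determines how much of that promise any revenue sharing rule can keep. Completely informed cheaters register new names and buy fake users, whose cost and stream limit are known. The platform knows only a range for real listening, and a guarantee must hold for every honest artist in every pure equilibrium. If the ends of the range differ by a factor $r$, then as the stream limit grows the best guarantee tends to the share $1/(1+\ln r)$ of fraud-free pro-rata royalties, however many artists may cheat. The share guaranteed by pro-rata tends to zero, as does that of any fraud-proof rule that pays nothing for zero streams. For Sybil-proof rules with upper semicontinuous payments, the limit is again $1/(1+\ln r)$ against one cheater, but only $(k-1)/(kr^{1-1/k}-1)$ against at most $k\geq2$. These values follow from necessary and sufficient conditions on general per-stream rates, which coincide in the limit. Protection has a price: it must leave a rent to a lone fraudster.
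\end{abstract}

\newpage

\section{Introduction}
A music streaming platform divides part of its subscription revenue among artists. Pro-rata pays one rate for all streams. User-centric divides each subscription separately, so that a stream by a heavy listener earns less than a stream by a light one. The case for pro-rata rests on its effects on participation \citep{alaei2022} and on quality \citep{lei2023}. A leading objection is click-fraud: an account that streams enough collects more than it costs \citep{dimont2018}.

One response is to require that fraud never pays. \citet{bergantinos2025} and \citet{ghosh2025} formulate axioms of this kind and give rules that satisfy them. \citet{ghosh2025} also prove that fraud-proofness forces unbounded disparities in pay per stream. Another response is to study fraud in equilibrium. \citet{yu2026} limits each fake user to $\lambda_0$ streams and shows that fraud under pro-rata is self-limiting, since it lowers the rate that attracts it. However, honest artists are paid the lowered rate too, and it vanishes as $\lambda_0$ grows.

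Neither response tells us what an honest artist can be promised. This paper answers that question with the fraud technology of \citet{yu2026}, allowing every rule that ignores names. The platform knows the technology and a range for real listening, but not who cheats. Cheaters have complete information and can register new artist names. The promise must be kept in every pure Nash equilibrium.

The answer is an area condition. Draw the promised rate per stream as a smooth decreasing function of real listening, and hold it constant between zero and the bottom of the range. When fraud technology is sufficiently strong, the promise can be kept if the area under this curve is below the royalty pool per subscriber, and cannot be kept if it is above. The threshold is the same whether one artist or any number of artists may cheat. If the ends of the range differ by a factor $r$, the best guarantee therefore tends to the share $1/(1+\ln r)$ of fraud-free pro-rata royalties. Pro-rata guarantees a vanishing share. So does every fraud-proof rule that pays nothing for zero streams. By this criterion, an optimal rule must leave fraud profitable.

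We also solve the problem for Sybil-proof rules, under which splitting or merging artists changes nothing, assuming upper semicontinuous payments. It is asymptotically optimal in this class to pay one rate for all streams and to let the rate fall with total streams along an explicit schedule. Against one cheater, no rule of any kind does better in the limit. Against several, the best Sybil-proof guarantee decays as a power of $r$, whereas the unrestricted guarantee decays logarithmically. Two further results drop the upper bound on real listening and the cheaters' knowledge of it.

Outside streaming, the closest work is \citet{mazorra2023}. They deter false identities by shrinking a prize as claims increase, and they study proportional sharing of a variable pool, including one with a cutoff. Their criterion is the welfare of the strategic claimants. Ours is the pay of honest claimants who can be imitated. That a designer may benefit from permitting falsification is known in other settings \citep{lacker1989, perez2022}, and the number $1/(1+\ln r)$ is familiar from robust pricing \citep{eren2010}.

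The proofs draw on mechanism design and oligopoly theory. The general bound is an information rent argument in the manner of \citet{baron1982}. The rule attaining it combines a surplus subsidy \citep{loeb1979} with an undercutting device related to the integer game in Nash implementation \citep{maskin1999}. For Sybil-proof rules, a standard proportionality argument \citep[see][]{ju2007} reduces the problem to choosing a demand curve for Cournot competitors, to which we apply the ordinal potential of \citet{monderer1996}. \citet{condorelli2022} also vary the demand curve in a Cournot market, in order to describe the possible divisions of surplus.

Section \ref{sec:model} sets up the problem. Sections \ref{sec:all} and \ref{sec:sybil} treat unrestricted and Sybil-proof rules, and Section \ref{sec:share} compares their guarantees with those of existing rules. Section \ref{sec:discussion} varies the information assumptions, and Section \ref{sec:conclusion} closes. Proofs are in the appendix.

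\section{Model}\label{sec:model}
The \textit{data} of a platform consist of a finite set $N$ of artists and finitely many groups of users. Group $j$ has mass $m_j>0$. Each of its members streams $\lambda_j\in(0,\lambda_0]$ times and gives the share $\pi_{ij}$ of these streams to artist $i$. Groups that listen identically are regarded as one group. Let $m$ be the total mass of users and $\overline{\lambda}$ their average number of streams, and assume $\overline{\lambda}<\lambda_0$. A subscription costs 1, of which $\beta\in(0,1)$ is available for royalties.

A \textit{rule} assigns to the data payments $R_i\geq0$ with $\sum_i R_i\leq\beta m$, and does not depend on the names of artists. It may use all the listening data, and it need not be continuous or monotone.

Some artists are \textit{players}. A player can register finitely many new artists for free, and can buy any mass of fake users for herself or for them. As in \citet{yu2026}, a fake user costs $\delta>1$, subscription included, and streams a single artist $\lambda_0$ times. A player maximizes the payments to her artists minus this cost. The rule sees only the combined real and fake data, while the players know the real data and who the players are. We call a player without real streams an \textit{outsider}, and an artist in the real data who buys no fake users \textit{honest}. The game of \citet{yu2026} is the case in which the rule is pro-rata and every artist is a player.

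The quantity $K=m(1-\overline{\lambda}/\lambda_0)$ is unchanged when users with $\lambda_0$ streams are added. The platform can thus compute it despite fraud, and we divide all streams and all money by $K$. In these units, let $s_i$ and $y_i$ be the real and the observed streams of artist $i$, with totals $S$ and $Y$. In terms of the real average,
\begin{equation*}
S=\frac{\overline{\lambda}}{1-\overline{\lambda}/\lambda_0},
\end{equation*}
so $S$ is close to real streams per user when $\lambda_0$ is large. The royalty pool is $\beta+\beta Y/\lambda_0$, and pro-rata pays $\beta/\lambda_0+\beta/Y$ per stream.

A fake stream costs $c=\delta/\lambda_0$. Net of its contribution to the pool, it costs $\kappa=(\delta-\beta)/\lambda_0$. Define the \textit{surplus} of artist $i$ as $w_i=R_i/K-cy_i$, and her \textit{margin} as her surplus per stream. The constraints on a rule become
\begin{equation}
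w_i\geq-cy_i \quad\text{and}\quad \sum_i w_i\leq\beta-\kappa Y. \label{eq:budget}
\end{equation}
Up to the constant $cs_i$, the payoff of player $i$ is the total surplus of her artists.

The platform knows that $S\in[\Slo,\Shi]$, where $0<\Slo<\Shi$.

\begin{definition}\label{def:guarantee}
A rule guarantees the rate $g(\cdot)$ against $k$ players if, for all real data with $S\in[\Slo,\Shi]$ and every set of at most $k$ players, a pure Nash equilibrium exists, and every such equilibrium pays each honest artist at least $g(S)$ per stream.
\end{definition}

The difficulty lies in rates above $c$. A \textit{target} is a positive, continuously differentiable function $\gamma$ on $[\Slo,\Shi]$ with $\gamma'<0$, extended by $\gamma(u)=\gamma(\Slo)$ for $0\leq u<\Slo$. To guarantee the target $\gamma$ means to guarantee the rate $c+\gamma$. Put
\begin{equation*}
A_k(\gamma)=\gamma(\Slo)^{1-1/k}\int_0^{\Shi}\gamma(u)^{1/k}\,du,
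\qquad
\varepsilon=\frac{\kappa\Shi}{\beta}.
\end{equation*}
Then $A_1(\gamma)$ is the area under the target. In all limits, $\lambda_0\to\infty$ while $\beta$, $\delta$ and the range stay fixed, so that $c$ and $\varepsilon$ tend to zero.

\section{Case 1: Unrestricted rules}\label{sec:all}
We begin with what a guarantee is worth to a cheater.

\begin{lemma}\label{lem:rent}
Suppose that a rule guarantees the target $\gamma$ against one player. For any real data with $S\in[\Slo,\Shi]$, an outsider who is the only player earns at least $\int_S^{\Shi}\gamma(u)\,du$ in equilibrium.
\end{lemma}

The outsider can imitate a small artist with heavy listeners, and then behave as she would if that artist were real. She obtains her payoff at a slightly higher $S$, plus the margin promised to that artist. Repeating this step collects the promised margins over the entire range above $S$. The real data need not look suspicious in any way.

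This rent and the honest artists' surplus come from the same pool. The main theorem shows that, under strong technology, there is no other obstacle.

\begin{theorem}\label{thm:all}
Let $\gamma$ be a target.
\begin{enumerate}[label=(\alph*)]
\item If some rule guarantees $\gamma$ against one player, then $A_1(\gamma)\leq\beta$.
\item If $A_1(\gamma)\leq\beta(1-4\sqrt{\varepsilon})$, then a single rule guarantees $\gamma$ against any number of players.
\end{enumerate}
\end{theorem}

Thus a target with area below $\beta$ is attainable for all large $\lambda_0$, and a target with area above $\beta$ is never attainable. Statement (b) includes the case in which every artist is strategic.

The rule behind (b) offers cheaters a rent that shrinks when they dilute honest streams. Let
\begin{equation*}
H(x)=\int_x^{\Shi}\gamma(u)\,du,\qquad \theta=2\Shi,\qquad q=\sqrt{\beta\kappa/\theta}.
\end{equation*}
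Call an artist \textit{large} if $y_i\geq\theta$, and \textit{small} otherwise. Let $L$ and $X$ be the total streams of large and of small artists. The \textit{quota rule} accepts the data if
\begin{equation}
X\leq\Shi \quad\text{and}\quad qL\leq q\theta+H(X). \label{eq:quota}
\end{equation}
In that case it pays the margin $\gamma(X)$ to small artists and the margin $q$ to large ones. It also pays the unused quota, $q\theta+H(X)-qL$, to the artist with the smallest positive number of streams, sharing it equally in a tie. If the data are not accepted, every artist gets the \textit{fallback margin}
\begin{equation}
\varphi(Y)=\min\Big\{-\frac{\kappa}{2},\ \frac{\beta}{Y}-\kappa\Big\}. \label{eq:fallback}
\end{equation}

Honest artists are always small, so fake streams on large artists do not dilute them. A player with fake streams on small artists does better to withdraw some and claim the quota released, as long as $X>S$. The purpose of this construction is to show that the bound is tight. The next section gives a simpler rule, which attains the same limit against one player.

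\section{Case 2: Sybil-proof rules}\label{sec:sybil}
The quota rule is sensitive to how streams are spread over names, unlike pro-rata and user-centric. Following \citet{ghosh2025}, we now exclude this.

\begin{definition}
A rule is Sybil-proof if merging two artists, by adding their streams user by user, gives the merged artist the sum of their payments and leaves other payments unchanged. It is regular if each payment is upper semicontinuous in the masses $m_j$.
\end{definition}

A \textit{schedule} pays the same margin $p(Y)$ to every artist. It is Sybil-proof, and it is regular when $p$ is upper semicontinuous. Pro-rata is the schedule $p(Y)=\beta/Y-\kappa$.

\begin{theorem}\label{thm:sybil}
Let $\gamma$ be a target and $k\geq1$.
\begin{enumerate}[label=(\alph*)]
\item If a regular Sybil-proof rule guarantees $\gamma$ against $k$ players, then $A_k(\gamma)\leq\beta$.
\item If $A_k(\gamma)\leq\beta(1-\varepsilon)$, then a regular schedule guarantees $\gamma$ against $k$ players.
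\end{enumerate}
\end{theorem}

The schedule is explicit. For $\sigma\in[\Slo,\Shi]$, define
\begin{equation}
b(\sigma)=\frac1k\int_\sigma^{\Shi}\bigg(\frac{\gamma(u)}{\gamma(\sigma)}\bigg)^{1/k}du,
\qquad
\widehat{Y}(\sigma)=\sigma+kb(\sigma). \label{eq:b}
\end{equation}
The function $\widehat{Y}$ increases strictly to $\widehat{Y}(\Shi)=\Shi$. Set
\begin{equation}
p(Y)=\begin{cases}
\gamma(\Slo) & \text{if } Y\leq\widehat{Y}(\Slo);\\
\gamma(\sigma) & \text{if } Y=\widehat{Y}(\sigma);\\
\varphi(Y) & \text{if } Y>\Shi.
\end{cases} \label{eq:schedule}
\end{equation}
When real streams equal $\sigma$, each of $k$ outsiders adds $b(\sigma)$. The platform anticipates this and pays the rate that it promised for $\sigma$.

The requirement $A_k(\gamma)$ is strictly increasing in $k$. Each cheater bears only her own part of the loss from a falling rate, so several cheaters buy more streams than one. A Sybil-proof rule must pay for all those streams at the rate of the real streams they imitate.

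A schedule may withhold part of the pool. If the players are outsiders, this is unnecessary. Distribute the fraction
\begin{equation*}
\alpha(Y)=\frac{Y(\kappa+p(Y))}{\beta}\in[0,1]
\end{equation*}
by pro-rata and the rest by user-centric. User-centric pays exactly $\beta/\lambda_0$ for a fake stream and at least that for a real one. The mixture therefore pays exactly $c+p(Y)$ for a fake stream and at least that for a real one, which preserves the game and the guarantee. This is the weighted rule of \citet{yu2026}, with a weight that responds to observed streams.

\section{Comparison of guarantees}\label{sec:share}
A rule guarantees the \textit{share} $\rho$ if it guarantees the rate $\rho(\beta/\lambda_0+\beta/S)$. Every honest artist then receives at least $\rho$ times what pro-rata would pay her without fraud. Let $r=\Shi/\Slo$ and
\begin{equation*}
a_k(r)=1+\int_1^r u^{-1/k}\,du=
\begin{cases}
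1+\ln r & \text{if } k=1;\\[2pt]
\dfrac{kr^{1-1/k}-1}{k-1} & \text{if } k\geq2.
\end{cases}
\end{equation*}

\begin{corollary}\label{cor:share}
Let $\rho_k$ be the supremum of the shares that can be guaranteed against $k$ players, and $\rho_k^{sp}$ the supremum over regular Sybil-proof rules. Then
\begin{equation*}
\frac{1-4\sqrt{\varepsilon}}{1+\ln r}\leq\rho_k\leq\frac{1}{1+\ln r}+\frac{c\Shi}{\beta},
\qquad
\frac{1-\varepsilon}{a_k(r)}\leq\rho_k^{sp}\leq\frac{1}{a_k(r)}+\frac{c\Shi}{\beta}.
\end{equation*}
In particular, $\rho_k\to1/(1+\ln r)$ and $\rho_k^{sp}\to1/a_k(r)$ as $\lambda_0\to\infty$, uniformly in $k$.
\end{corollary}

Now consider the two existing approaches. A rule is \textit{fraud-proof} if fake users never raise the payment to a set of artists by more than their subscription fees \citep{ghosh2025}. Let $\xi=(\delta-\beta)/\beta$ and $V=\beta/(\kappa\Slo)$. This $V$ is the index of fraud technology in \citet{yu2026}, evaluated at the bottom of the range, and it is proportional to $\lambda_0$.

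\begin{proposition}\label{prop:bench}
Suppose that $V>1$.
\begin{enumerate}[label=(\alph*)]
\item A fraud-proof rule that pays nothing to artists without streams guarantees a share of at most $(1+\xi)/(1+\xi V)$ against one player.
\item Pro-rata guarantees a share of at most $(1+\xi\sqrt{V})/(1+\xi V)$ against one player, and at most $(1+2\xi)/(1+\xi V)$ against two or more.
\end{enumerate}
\end{proposition}

All three bounds tend to zero. For an illustration, take $\beta=0.7$, $\delta=1.2$ and $\lambda_0=10{,}000$, with real users averaging between 500 and 600 streams. The fraud-proof rules in (a) guarantee less than 9\%. Pro-rata guarantees less than 24\% against one player and less than 12\% against two. For every $k$, a schedule guarantees more than 78\%, because $a_k(r)\leq r$.

These numbers concern the worst-treated artist under the least favorable data. User-centric still gives the whole pool to honest artists, and its low guarantee comes from those with heavy listeners. Protecting them is costly. By Lemma \ref{lem:rent}, a share $\rho$ leaves a lone outsider, in the limit, at least the fraction $\rho\ln(\Shi/S)$ of the pool. The schedule with $k=1$ leaves her exactly this much in the limit, since she earns $b(S)\gamma(S)=H(S)$. A platform that dislikes this rent can choose a smaller $\rho$, but no rule offers a better trade-off.

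\section{Discussion on alternative assumptions}\label{sec:discussion}
\subsection{No upper bound on real listening}
The gains above do not come only from a forecast of real listening. Suppose that the share must be guaranteed for all $S\geq\Slo$, including data for which fraud under pro-rata is unprofitable.

\begin{proposition}\label{prop:open}
Let the range be $[\Slo,\infty)$, and let $\lambda_0\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item The best share against one player is $(1+o(1))/\ln V$, and schedules attain this.
\item For fixed $k\geq2$, the best share of a regular Sybil-proof rule against $k$ players is of exact order $V^{-(k-1)/(2k-1)}$.
\end{enumerate}
\end{proposition}

Proposition \ref{prop:bench} continues to apply. Against one player, the factor lost is thus $\ln V$ under the best rule, at least of order $\sqrt{V}$ under pro-rata, and at least of order $V$ under the fraud-proof rules considered there.

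\subsection{Cheaters who do not observe real listening}
The equilibria of the quota rule rely on the players knowing $S$. Fix instead $K$ and exactly $k$ outsiders. Say that a rule \textit{supports $\gamma$ ex post} if one strategy profile is an equilibrium for all real data with this $K$ and with $S\in[\Slo,\Shi]$, and always gives honest artists a margin of at least $\gamma(S)$. Unlike Definition \ref{def:guarantee}, this places no restriction on other equilibria.

\begin{proposition}\label{prop:expost}
For a target $\gamma$, let $B=\Slo\,\gamma(\Slo)+k\int_{\Slo}^{\Shi}\gamma(u)\,du$. If some rule supports $\gamma$ ex post, then $B\leq\beta$. If $B\leq\beta(1-(2k+1)\varepsilon)$, then some rule does.
\end{proposition}

The corresponding limiting share is $1/(1+k\ln r)$. Each potential cheater must now receive the rent of Lemma \ref{lem:rent}, whereas informed cheaters can be made to share a single rent.

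\section{Concluding remarks}\label{sec:conclusion}
When real listening lies in a known bounded range, a fixed share of pro-rata royalties survives arbitrarily strong fraud technology. The area under the promised rate determines the largest such share, and both pro-rata and the usual fraud-proof rules fall short of it by an unbounded factor. The constructions use a known technology, pure equilibria, and a sharp drop in pay when streams exceed a limit. We have not determined the best guarantee over all mixed equilibria, or against cheaters who can also alter the listening of real accounts.

\newpage

\appendix
\section{Proofs}
Throughout, a player's payoff is the total surplus of her artists. Call an artist \textit{bot-like} if each of her listeners streams only her, $\lambda_0$ times. This includes artists without streams. Adding bot-like artists to the data does not change $K$.

\subsection{Proof of Lemma \ref{lem:rent}}
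Let $D_0$ be the given real data. The claim is trivial if $S=\Shi$, since an outsider can secure a nonnegative payoff by doing nothing. Otherwise fix an integer $\nu\geq1$ and let $\Delta=(\Shi-S)/\nu$. For $\ell=1,\dots,\nu$, form the real data $D_\ell$ by adding to $D_0$ exactly $\ell$ bot-like artists with $\Delta$ streams each. Their real total $S+\ell\Delta$ lies in the range. Let $U_\ell$ be the outsider's maximal payoff at $D_\ell$, which is attained because an equilibrium exists.

At $D_{\ell-1}$, she can register one artist, buy $\Delta$ streams for it, and in addition play an optimal strategy for $D_\ell$. Up to names, the rule then sees the equilibrium data of $D_\ell$. There the extra artist is honest, so its margin is at least $\gamma(S+\ell\Delta)$. Hence
\begin{equation}
U_{\ell-1}\geq U_\ell+\Delta\,\gamma(S+\ell\Delta). \label{eq:chain}
\end{equation}
Sum over $\ell$, use $U_\nu\geq0$, and let $\nu\to\infty$. \qed

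\subsection{Proof of Theorem \ref{thm:all}}
(a) Take real data with $S=\Slo$ and a lone outsider. In equilibrium the honest artists have total surplus at least $\Slo\,\gamma(\Slo)$, and the outsider has at least $H(\Slo)$ by Lemma \ref{lem:rent}. These add up to $A_1(\gamma)$, which is at most $\beta$ by \eqref{eq:budget}.

(b) The fallback margin \eqref{eq:fallback} is negative and nonincreasing, and it satisfies \eqref{eq:budget}. The following observation is also used later.

\begin{lemma}\label{lem:fallback}
Suppose that a rule pays nonnegative surpluses on some set of accepted data, and the fallback margin on all other data. If a player buys fake users and the data are not accepted, she gains strictly by buying none.
\end{lemma}

\noindent\textit{Proof}. Let $y>s_i$ be the total streams of her artists. Her payoff is $y\varphi(Y)<s_i\varphi(Y)\leq0$. By buying nothing she lowers the total to some $Y'<Y$, and obtains either a nonnegative payoff or $s_i\varphi(Y')\geq s_i\varphi(Y)$. \qed

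\medskip
Step 1 (Feasibility): On accepted data the quota rule pays nonnegative surpluses. Since $\gamma$ is nonincreasing, their sum is
\begin{equation*}
X\gamma(X)+H(X)+q\theta\leq A_1(\gamma)+q\theta.
\end{equation*}
Also $H(X)\leq\beta$, so \eqref{eq:quota} gives $Y\leq3\Shi+\beta/q$. We have $q\theta=\kappa\beta/q=\beta\sqrt{2\varepsilon}$. The hypothesis forces $\sqrt{\varepsilon}<1/4$, and therefore
\begin{equation*}
\sum_i w_i+\kappa Y\leq A_1(\gamma)+\beta\big(2\sqrt{2\varepsilon}+3\varepsilon\big)\leq A_1(\gamma)+4\beta\sqrt{\varepsilon}\leq\beta.
\end{equation*}

Step 2 (A bound on payoffs): Fix the strategies of all players except $i$. Let $X_{-i}$ and $L_{-i}$ be the streams of the small and the large artists that she does not control. If the data are accepted, her payoff is at most
\begin{equation*}
F_i(X)=(X-X_{-i})\gamma(X)+H(X)+q\theta-qL_{-i}.
\end{equation*}
Equality holds if she receives all the unused quota, in particular if there is none. The function $F_i$ is continuous, with $F_i'(X)=(X-X_{-i})\gamma'(X)$ except at $\Slo$. So it is nonincreasing for $X\geq X_{-i}$, and strictly decreasing for $X>\max\{X_{-i},\Slo\}$.

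Step 3 (Guarantee): Every honest artist is small, since $s_i\leq\Shi<\theta$, and the data without fraud are accepted. By Lemma \ref{lem:fallback}, the data are accepted in every equilibrium.

Suppose that $X>S$ in an equilibrium. Then some player $i$ has $z>0$ fake streams on small artists. Let her withdraw $d$ of them, where $0<d<\min\{z,X-S\}$. Let her also move part of the remainder to a new artist, so small that it has strictly the smallest positive number of streams. The data are still accepted, and she receives all the unused quota. Her payoff is $F_i(X-d)>F_i(X)$, a contradiction. Thus $X\leq S$, and each honest artist has a margin of at least $\gamma(X)\geq\gamma(S)$.

Step 4 (Existence): Assume there is at least one player. For a set $P$ of players, put $X_P=S-\sum_{i\in P}s_i$, and call $P$ admissible if $q\theta|P|\leq q\theta+H(X_P)$. Every singleton is admissible, so there is a nonempty admissible set $P^*$ that minimizes $X_P$ over all admissible sets.

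Every profile with accepted data has $X\geq X_{P^*}$. Indeed, let $P$ be the set of players whose original artist is large in that profile. Then $X\geq X_P$ and $L\geq\theta|P|$, so $P$ is admissible by \eqref{eq:quota}.

Let the players in $P^*$ raise their own streams to at least $\theta$ each, with total $L=\theta+H(X_{P^*})/q$, and let there be no other fraud. The data are accepted, $X=X_{P^*}$, and no quota is unused. Each player $i$ therefore gets $F_i(X_{P^*})\geq0$. A deviation to accepted data gives her at most $F_i(X)\leq F_i(X_{P^*})$, and any other deviation gives her at most zero. This profile is an equilibrium. \qed

\subsection{Proof of Theorem \ref{thm:sybil}}
(a) Step 1 (Reduction to a Cournot game): Fix data $D_0$ with total streams $S_0<\Slo$. Consider the data obtained by adding at least two bot-like artists, with total streams $h>0$. Let $f(y,h)$ be the payment to the first added artist when there are exactly two, with $y$ and $h-y$ streams. Merging the other added artists shows that an added artist with $y$ streams gets $f(y,h)$ whatever their number. Merging two of three added artists then gives
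\begin{equation*}
f(y+y',h)=f(y,h)+f(y',h)\qquad\text{whenever } y+y'\leq h.
\end{equation*}
A nonnegative additive function is linear. So all added artists have a common margin $p(Y)$, where $Y=S_0+h$. Regularity makes $p$ upper semicontinuous. By \eqref{eq:budget}, $hp(Y)\leq\beta+cS_0-\kappa Y$, so $p$ is negative for large $Y$.

For $S\in[\Slo,\Shi]$, let the real data consist of $D_0$, one bot-like artist with $S-S_0$ streams, and $k$ outsiders, who are the players. If player $i$ buys $t_i$ streams in total, her payoff is $t_ip(S+\sum_jt_j)$.

Step 2 (Choice of an equilibrium): Write $p_+=\max\{p,0\}$ and
\begin{equation*}
\Phi(S)=\max_{Y\geq S}\,(Y-S)\,p_+(Y)^{1/k}.
\end{equation*}
The maximum is attained by Step 1. Choose a maximizer $Y_S$, taking $Y_S=S$ if $\Phi(S)=0$. We claim that $t_i=(Y_S-S)/k$ for all $i$ is an equilibrium.

If $\Phi(S)=0$, then $p\leq0$ above $S$, and no player gains from fraud. If $\Phi(S)>0$, the inequality of arithmetic and geometric means shows that this profile maximizes $p(S+\sum_jt_j)\prod_jt_j$ over $\mathbb{R}_+^k$. Dividing by $\prod_{j\neq i}t_j>0$ shows that $t_i$ is a best response. In both cases, the guarantee for the honest bot-like artist yields
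\begin{equation}
p(Y_S)\geq\gamma(S). \label{eq:pgamma}
\end{equation}

Step 3 (Accumulation of rents): For $S<S'$ in the range, $Y_{S'}$ is feasible in the definition of $\Phi(S)$. By \eqref{eq:pgamma},
\begin{equation*}
\Phi(S)\geq\Phi(S')+(S'-S)\gamma(S')^{1/k}.
\end{equation*}
Summing over ever finer partitions gives $\Phi(\Slo)\geq\int_{\Slo}^{\Shi}\gamma(u)^{1/k}du$. In the equilibrium at $\Slo$, the players' total surplus is thus
\begin{equation*}
(Y_{\Slo}-\Slo)\,p(Y_{\Slo})=\Phi(\Slo)\,p(Y_{\Slo})^{1-1/k}\geq\gamma(\Slo)^{1-1/k}\int_{\Slo}^{\Shi}\gamma(u)^{1/k}\,du.
\end{equation*}
The honest artists have total surplus at least $\Slo\,\gamma(\Slo)$. Adding these and using \eqref{eq:budget} gives $A_k(\gamma)\leq\beta$.

\medskip
(b) Step 1 (Feasibility): Differentiating \eqref{eq:b} gives
\begin{equation}
\widehat{Y}'(\sigma)\gamma(\sigma)=-b(\sigma)\gamma'(\sigma), \label{eq:derivative}
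\end{equation}
which is positive for $\sigma<\Shi$. So \eqref{eq:schedule} is well defined. It is continuous except for a downward jump just after $\Shi$, and hence regular. By \eqref{eq:derivative}, $(\widehat{Y}\gamma)'=(\widehat{Y}-b)\gamma'\leq0$. For $Y\leq\Shi$ it follows that
\begin{equation*}
Yp(Y)+\kappa Y\leq\widehat{Y}(\Slo)\gamma(\Slo)+\kappa\Shi=A_k(\gamma)+\beta\varepsilon\leq\beta.
\end{equation*}

Step 2 (Best responses): Only the total streams of a player's artists matter, and we denote this total by $y_i$. Let $Y_{-i}=Y-y_i$. Her payoff increases in $y_i$ while $Y\leq\widehat{Y}(\Slo)$, and is nonpositive when $Y>\Shi$. In between, it equals $(\widehat{Y}(\sigma)-Y_{-i})\gamma(\sigma)$. By \eqref{eq:derivative}, the derivative with respect to $\sigma$ is $(y_i-b(\sigma))\gamma'(\sigma)$. Moreover,
\begin{equation*}
y_i-b(\sigma)=\frac{\sigma+(k-1)\widehat{Y}(\sigma)}{k}-Y_{-i}
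\end{equation*}
is strictly increasing in $\sigma$. Her payoff is therefore single-peaked on $Y\leq\Shi$. On the middle part of the schedule it rises while $y_i<b(\sigma)$ and falls once $y_i>b(\sigma)$.

Step 3 (Guarantee): By Lemma \ref{lem:fallback}, every equilibrium has $Y\leq\Shi$. If $Y\leq\widehat{Y}(\Slo)$, the margin is $\gamma(\Slo)\geq\gamma(S)$. Otherwise $Y=\widehat{Y}(\sigma)$ for some $\sigma>\Slo$. A player who cheats can reduce her streams, so Step 2 gives $y_i\leq b(\sigma)$ for her. There are at most $k$ such players, and thus $Y-S\leq kb(\sigma)=Y-\sigma$. Hence $\sigma\leq S$, and the margin is $\gamma(\sigma)\geq\gamma(S)$.

Step 4 (Existence): Assume there is at least one player. Summing over the players, define the continuous function
\begin{equation*}
E(\sigma)=S+\sum_i\max\{b(\sigma)-s_i,0\}-\widehat{Y}(\sigma).
\end{equation*}
Then $E(\Shi)\leq0$. If $E(\sigma)=0$ for some $\sigma$, the profile $y_i=\max\{s_i,b(\sigma)\}$ is an equilibrium by Step 2. Otherwise $E(\Slo)<0$, and we can choose $y_i\geq\max\{s_i,b(\Slo)\}$ so that $Y=\widehat{Y}(\Slo)$. By Step 2, no player gains by moving in either direction. \qed

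\subsection{Proofs of Corollary \ref{cor:share} and Proposition \ref{prop:bench}}
\noindent\textit{Proof of Corollary \ref{cor:share}}. For $\mu>0$, the target $\gamma(S)=\mu/S$ has $A_k(\gamma)=\mu a_k(r)$. If $\mu\leq\beta$, then
\begin{equation*}
c+\frac{\mu}{S}\geq\frac{\mu}{\beta}\bigg(\frac{\beta}{\lambda_0}+\frac{\beta}{S}\bigg),
\end{equation*}
so guaranteeing this target guarantees the share $\mu/\beta$. Statements (b) of Theorems \ref{thm:all} and \ref{thm:sybil} give the lower bounds when these are positive. They are trivial otherwise. Conversely, the share $\rho$ gives a rate of at least $\rho\beta/S\geq c+(\rho\beta-c\Shi)/S$. Either $\rho\beta\leq c\Shi$, or statements (a) apply with $\mu=\rho\beta-c\Shi$. Both cases give the upper bounds. \qed

\medskip
\noindent\textit{Proof of Proposition \ref{prop:bench}}. At $\Slo$ the fraud-free pro-rata rate is $(\beta/\lambda_0)(1+\xi V)$, while $c=(\beta/\lambda_0)(1+\xi)$ and $\kappa=(\beta/\lambda_0)\xi$.

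(a) A larger share would guarantee a rate strictly above $c$ on a short interval starting at $\Slo$, and hence some target on that interval. By Lemma \ref{lem:rent}, an outsider would earn a positive amount. But her artists get nothing without fraud, so a mass $x$ of fake users brings them at most $x$, at a cost of $\delta x$.

(b) Let $S=\Slo$. An outsider's payoff $t_i(\beta/Y-\kappa)$ is concave in $t_i$, with first-order condition $\beta(Y-t_i)=\kappa Y^2$. With one outsider, $Y=S\sqrt{V}$, so $\beta/Y=\kappa\sqrt{V}$. With two, the symmetric equilibrium solves $\beta(Y+S)/2=\kappa Y^2$, which has a root $Y>S$ because $V>1$. This gives $\beta/Y\leq2\kappa$. Divide the rate $\beta/\lambda_0+\beta/Y$ by the fraud-free rate. \qed

\subsection{Proof of Proposition \ref{prop:open}}
For the lower bounds, take
\begin{equation}
\rho=\frac{1}{3+\ln V}\quad\text{if } k=1,\qquad \rho=\frac18V^{-(k-1)/(2k-1)}\quad\text{if } k\geq2. \label{eq:rho}
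\end{equation}
Set $\Shi=2\rho\beta/\kappa$. Then $\varepsilon=2\rho$, and $r=2\rho V>1$ for large $V$. We have $\rho a_k(r)\leq1-2\rho$. For $k=1$ this follows from $r\leq V$. For $k\geq2$, the bound $a_k(r)\leq2r^{1-1/k}$ gives $\rho a_k(r)\leq4\rho^{2-1/k}V^{1-1/k}\leq1/2$.

By Theorem \ref{thm:sybil}(b), the schedule for the target $\rho\beta/S$ guarantees the share $\rho$ on $[\Slo,\Shi]$. If $S>\Shi$, the fallback applies whatever the players do. By Lemma \ref{lem:fallback}, the equilibria are then exactly the profiles without fraud. The rate is $\beta/\lambda_0+\min\{\kappa/2,\beta/S\}$, which also gives the share $\rho$, because $\rho\beta/S<\kappa/2$.

For the upper bounds, suppose that a rule in the relevant class guarantees a share $\rho$ at least as large as \eqref{eq:rho}. Fix $\eta\in(0,1)$ and restrict the range to $\Shi=\eta\rho\beta/c$. Then $r=\eta(1-\beta/\delta)\rho V\to\infty$, and Corollary \ref{cor:share} gives
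\begin{equation*}
(1-\eta)\rho\,a_k(r)\leq1.
\end{equation*}
For $k=1$ we have $\ln r\geq(1-o(1))\ln V$, and (a) follows since $\eta$ is arbitrary. For $k\geq2$ we have $a_k(r)\geq r^{1-1/k}$, so $\rho^{2-1/k}V^{1-1/k}$ is bounded. This proves (b). \qed

\subsection{Proof of Proposition \ref{prop:expost}}
For necessity, use the data $D_0,\dots,D_\nu$ from the proof of Lemma \ref{lem:rent}, starting at $S=\Slo$. They all have the same $K$, so the same profile is an equilibrium at each of them. Any one player can add a bot-like artist with $\Delta$ streams to her strategy. Her equilibrium payoffs therefore satisfy \eqref{eq:chain}, and they are nonnegative. Each of the $k$ players thus earns at least $H(\Slo)$ at $D_0$. Adding the honest artists' surplus and using \eqref{eq:budget} gives $B\leq\beta$.

For sufficiency, call an artist with exactly $\theta=2\Shi$ streams a ticket, and let $X$ be the total streams of all other artists. Accept the data if $X\leq\Shi$ and there are at most $k$ tickets. On accepted data, pay each ticket the surplus $H(\max\{X,\Slo\})$, and pay every other artist the margin $\gamma(X)$. Otherwise use the fallback margin.

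The function $X\gamma(X)+kH(\max\{X,\Slo\})$ is maximized at $X=\Slo$, where it equals $B$. Accepted data have $\kappa Y\leq(2k+1)\beta\varepsilon$. So \eqref{eq:budget} holds.

Let each player buy exactly one ticket. For any real data in the range, $X=S$, honest artists have the margin $\gamma(S)$, and each player earns $H(S)\geq0$. If a player deviates and the data remain accepted, she holds at most one ticket and $X\geq S$. She then earns at most $(X-S)\gamma(X)+H(X)\leq H(S)$. Any other deviation gives her at most zero. \qed

\end{document}
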